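\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{The Least Subsidy for Efficient Nash Equilibrium on Radial Networks\\ When Firms Can Withhold Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Wang and You made the Nash equilibrium of a linear supply function market efficient by subsidizing firms, and found that taxing the subsidy back can leave firms with losses. Since richer bids are known to achieve the competitive outcome with no subsidy, this conflict looks like an artifact of their design. We prove that it is unavoidable once a firm can commit to a capacity limit before bidding. We consider inelastic demand on a radial network, marginal costs of bounded elasticity, at least two firms at each generating bus, and all firms active at the optimum. We determine, firm by firm, the least payment of any mechanism whose Nash equilibria are efficient, leave no firm with a loss, and never reward a unilateral capacity limit. The bound holds for arbitrary message spaces and is attained with one number per firm. For a single bus with quadratic costs, it is exactly the untaxed payment of Lin, Wang and You. The formula characterizes radial networks: on every DC network with a cycle, suitable line limits, loads and firms force any such mechanism to exceed it by an arbitrarily large factor. We also prove a lower bound for approximately efficient deterministic mechanisms and, for a single bus with quadratic costs, the exact tradeoff between the subsidy and a fine on withholding.
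\end{abstract}

\section{Introduction}

A large producer can raise the market price in two ways. It can bid above its cost, or it can take capacity out of service before the market opens. Electricity regulators call these \emph{economic} and \emph{physical} withholding. Mechanisms with efficient Nash equilibria remove the first and usually take the available capacity as given. This paper asks how much it costs to remove both.

Uniform pricing of linear supply function bids is in general inefficient \cite{LCD}. Lin, Wang and You \cite{LWY} restore efficiency by paying firm $i$, on top of its market revenue, the amount
\begin{equation}\label{eq:LWY}
\frac{q_i^2}{2\sum_{j\ne i}b_j}-\phi\,\frac{d^2}{2\sum_{j\ne i}b_j}\ ,
\end{equation}
where $q_i$ is its output, $b_j$ is the slope bid by firm $j$, $d$ is the demand and $\phi$ is a constant. The choice $\phi=0$ needs outside money. A $\phi$ that makes the market self-sufficient can make firms unprofitable, and the authors regard this tradeoff as intrinsic to their mechanism. Their rule belongs to the scalar Vickrey--Clarke--Groves (VCG) mechanisms of \cite{YH,JT}, whose budget is studied in \cite{TVBS}.

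Existing theory suggests that a better mechanism would avoid the tradeoff. Deficits are usually attributed to private information \cite{MS,LHB}, whereas Nash equilibrium describes firms that know each other's costs. In that setting competitive outcomes can be implemented with a balanced budget and voluntary participation \cite{Hur}, with small message spaces \cite{RR}, with stable dynamics \cite{HM}, and on electricity networks \cite{RT}.

It is also known that a capacity stage can undo a competitive spot market \cite{KS,Wog,Mun}. These results concern particular pricing rules. Postlewaite \cite{Pos} studies allocation rules that traders can manipulate by hiding or destroying endowments. In \cite{HMP} such actions are chosen together with the messages, and constrained Walrasian outcomes remain implementable. The closest general result we know is \cite{HKK}, which links efficient responses to \emph{all} investment opportunities with strategy-proofness; see also \cite{Tom}. We ask much less, namely that a firm should not gain by discarding capacity. That requirement alone forces no rent, since reimbursing costs satisfies it. Efficient Nash equilibria alone force no subsidy. We show that the two requirements together determine the least subsidy exactly.

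Our model has inelastic demand, marginal costs with elasticity at most $\beta$, at least two firms at each generating bus, and all firms active at the optimum. In it we prove the following.

\noindent\emph{1}. On a radial network we find the least payment to each firm over all efficient, voluntary and withholding-proof mechanisms (Theorem~\ref{thm:main}). It strictly exceeds the firm's competitive revenue, and a scalar VCG mechanism attains it for all firms at once. For a single bus with quadratic costs, the least subsidy is \eqref{eq:LWY} with $\phi=0$.

\noindent\emph{2}. The formula holds for all line limits, loads and firm locations only if the network is radial. With any cycle, the required payment can exceed every Vickrey payment consistent with the observed outputs and prices by an arbitrarily large factor (Theorem~\ref{thm:loop}).

\noindent\emph{3}. We examine two ways to reduce the subsidy. On any network, a deterministic mechanism that is approximately efficient and deters withholding in a weaker sense still concedes nearly the Vickrey profit in some equilibrium (Theorem~\ref{thm:approx}). For a single bus with quadratic costs, we compute exactly how much subsidy a fine on withholding can replace (Theorem~\ref{thm:fine}).

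The lower bounds combine Maskin's monotonicity argument \cite{Mas} with the rent calculation of regulation theory \cite{BM}. The link between them is that a capacity limit lets a cheap firm reproduce the equilibrium of an expensive one, even though every rival knows its true cost.

Section~2 sets up the model. Section~3 determines the least subsidy and treats cycles. Section~4 studies the two relaxations, Section~5 applies the results to the example of \cite{LWY}, and Section~6 concludes.

\section{Preliminaries}

\subsection{System Model}

A finite set $\mathcal N$ of firms serves inelastic loads, of total $d>0$, on a connected network without parallel lines. Flows follow the DC model with positive susceptances, and each line has a limit, possibly infinite. The network is \emph{radial} if it is a tree. A single bus is a special case. Let $K$ be the polytope of dispatches $q\ge0$ that meet the loads within the line limits. The operator knows $K$.

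\begin{assumption}\label{as:two}
Every bus hosts either no firm or at least two, and $K$ contains a strictly positive dispatch.
\end{assumption}

Firms at the same bus are \emph{neighbors}. Moving output between neighbors does not change the flows.

Fix $\beta>0$. Let $\mathcal C_\beta$ be the class of continuously differentiable costs $C_i:[0,\infty)\to\mathbb R$ such that $C_i(0)=0$, the derivative $C_i'$ is nonnegative and strictly increasing, and
\begin{equation}\label{eq:elastic}
C_i'(x)/x^\beta \text{ is nonincreasing in } x>0 .
\end{equation}
Thus marginal cost has elasticity at most $\beta$. The class contains
\[
\mathcal Q_\beta:=\{ax+cx^{1+\beta}: a\ge0,\ c>0\},
\]
and $\mathcal Q_1$ is the usual class of quadratic costs. The operator knows only that costs lie in a class $\mathcal D$, which may be any class with $\mathcal Q_\beta\subseteq\mathcal D\subseteq\mathcal C_\beta$.

A profile $C=(C_j)_{j\in\mathcal N}$ has a unique \emph{efficient dispatch} $q^*$, which minimizes the social cost $\sum_jC_j(q_j)$ over $K$. The profile is \emph{admissible} if all its costs lie in $\mathcal D$ and $q^*_j>0$ for all $j$.

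\begin{definition}
A competitive pair $(q,p)$ consists of strictly positive vectors $q\in K$ and $p\in\mathbb R^{\mathcal N}$ such that $q$ minimizes $p\cdot y$ over $y\in K$.
\end{definition}

In a competitive pair neighbors have the same price. An admissible profile has the competitive pair $q=q^*$, $p_j=C_j'(q_j^*)$, and the $p_j$ are its nodal prices. Conversely, if $(q,p)$ is competitive and $p_j$ is a subgradient of a convex cost $C_j$ at $q_j$ for each $j$, then $q$ minimizes the social cost.

When a firm $i$ is fixed, $C^{[s]}$ denotes the profile in which its cost is raised to $C_i(x)+sx$, with $s\ge0$. Let $W(s)$ be the least social cost at $C^{[s]}$, and let $x(s)$ be the efficient output of $i$. The function $x$ is continuous and nonincreasing. It vanishes once $s$ exceeds a neighbor's marginal cost at output $d$. Let $\bar s$ be its first zero. The envelope theorem gives $W'=x$, so the \emph{Vickrey profit} of firm $i$ is
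\begin{equation}\label{eq:vickrey}
w_i(C):=\min_{y\in K,\,y_i=0}\sum_jC_j(y_j)-\min_{y\in K}\sum_jC_j(y_j)=W(\bar s)-W(0)=\int_0^{\bar s}x(s)\,\mathrm ds .
\end{equation}
Its \emph{Vickrey payment} is $w_i(C)+C_i(q_i^*)$.

On a radial network the firms are substitutes. The next lemma is a standard exchange argument \cite{Mur}.

\begin{lemma}\label{lem:tree}
Let the network be radial.
\begin{enumerate}
\item[(a)] If $y,z\in K$ and $y_j>z_j$, there is a firm $l$ with $y_l<z_l$ such that $y+\delta(e_l-e_j)$ and $z-\delta(e_l-e_j)$ lie in $K$ for all small $\delta>0$. Here $e_j$ is the $j$th unit vector.
\item[(b)] Let $H_j$, $j\ne i$, be continuous and strictly convex. Suppose $y$ and $z$ each minimize $\sum_{j\ne i}H_j$ over $K$ given their own $i$th coordinate, and $z_i\le y_i$. Then $z_j\ge y_j$ for all $j\ne i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Attach each firm to its bus as a leaf, by an edge that carries its output. Subtract the flow of $z$ from the flow of $y$. The difference is conserved at every bus and leaves leaf $j$. Follow edges in the direction of positive difference. As there is no cycle, the path ends at a firm $l$ with $y_l<z_l$. Subtract $\delta$ along this path from the first flow and add it to the second. Every edge flow stays between its two original values. On a tree, every flow that satisfies conservation is the DC flow.

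(b) Suppose $y_j>z_j$ for some $j\ne i$. The firm $l$ in (a) is not $i$. The exchange keeps both $i$th coordinates and, by strict convexity, lowers the sum of the two objective values. This is a contradiction.
\end{proof}

\subsection{Mechanisms and Withholding}

A \emph{mechanism} gives each firm an arbitrary message set and maps the messages to a dispatch $q\ge0$ and payments $t\in\mathbb R^{\mathcal N}$. Firm $i$ earns $\pi_i=t_i-C_i(q_i)$. Equilibrium means pure Nash equilibrium of this game. At an efficient equilibrium, the \emph{subsidy} of firm $i$ is $t_i-p_iq_i$, where $p_i$ is its nodal price.

Before messages are sent, a firm may commit to a capacity limit $k$. Its cost is then unchanged on $[0,k]$ and is $+\infty$ beyond $k$. Its rivals observe the limit. The operator cannot observe it directly, although the mechanism may ask all firms about it.

\begin{definition}\label{def:props}
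A mechanism is
\begin{enumerate}
\item \emph{efficient} if at every admissible profile an equilibrium exists and every equilibrium has dispatch $q^*$;
\item \emph{voluntary} if all profits in these equilibria are nonnegative;
\item \emph{withholding-proof up to $g\ge0$} if, for every admissible profile, firm $i$ and limit $k\in(0,q_i^*)$, the profit of $i$ in any equilibrium with the limit is at most $g$ plus its profit in any equilibrium without it.
\end{enumerate}
For $g=0$ we say \emph{withholding-proof}.
\end{definition}

When equilibrium outcomes are unique, a mechanism is withholding-proof exactly when no firm gains from a binding limit. Otherwise the definition asks for this under every selection of equilibria. Section~\ref{sec:approx} treats a weaker comparison.

\subsection{Supply Function Bidding}

For a competitive pair $(q,p)$, let $\hat C_j\in\mathcal Q_\beta$ be the cost with
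\[
\hat C_j'(x)=p_j\,(x/q_j)^\beta .
\]
We call $\hat C$ the \emph{steepest profile} of the pair. It is admissible and has the same pair. If $C_j\in\mathcal C_\beta$ and $C_j'(q_j)=p_j$, then by \eqref{eq:elastic} the derivative of $\hat C_j-C_j$ is nonpositive below $q_j$ and nonnegative above it. Hence
\begin{equation}\label{eq:steep}
\hat C_j-C_j \text{ attains its minimum at } q_j .
\end{equation}
Define
\begin{equation}\label{eq:T}
T_i(q,p):=\min_{y\in K,\ y_i=0}\ \sum_{j\ne i}\int_{q_j}^{y_j}p_j\Big(\frac{x}{q_j}\Big)^{\beta}\mathrm dx .
\end{equation}
This is the Vickrey payment of firm $i$ at $\hat C$. By \eqref{eq:steep}, it is the largest Vickrey payment over all admissible profiles with the pair $(q,p)$. Strict convexity and $p\cdot y\ge p\cdot q$ give
\begin{equation}\label{eq:positive}
T_i(q,p)>p_iq_i .
\end{equation}

The mechanism $\mathcal M_\beta$ is the following scalar VCG mechanism \cite{YH,JT}. Firm $j$ bids $b_j>0$, which stands for the supply function $b_jp^{1/\beta}$, that is, for the marginal cost $(x/b_j)^\beta$. The dispatch minimizes the as-bid cost over $K$. Let $R_i(x)$ be the least as-bid cost of the rivals of $i$ over $y\in K$ with $y_i=x$. Firm $i$ is paid $R_i(0)-R_i(q_i)$.

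For a single bus and $\beta=1$ we have $R_i(x)=(d-x)^2/(2\sum_{j\ne i}b_j)$. The payment is then $pq_i$ plus \eqref{eq:LWY} with $\phi=0$.

\begin{proposition}\label{prop:eq}
Let the network be radial. At an admissible profile, with or without a limit $k\in(0,q_i^*)$ on one firm $i$, the mechanism $\mathcal M_\beta$ has a unique equilibrium. Its dispatch $q$ minimizes the social cost subject to the limit. Its payments are $T_j(q,p)$, where $(q,p)$ is competitive and $p_j=C_j'(q_j)$ for every firm without a limit.
\end{proposition}

\begin{proof}
Every bid vector gives a positive dispatch. Indeed, suppose $q_j=0$ and apply Lemma~\ref{lem:tree}(a) to a positive $y\in K$ and $z=q$. It lets us move output to $j$ from a firm with positive output, which lowers the as-bid cost. Hence $b\mapsto(q,p)$, with $p_j=(q_j/b_j)^\beta$, is a bijection onto the competitive pairs. The as-bid costs are $\hat C$, so the payments are $T_j(q,p)$.

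The function $R_j$ is convex, and $-p_j$ is a subgradient at $q_j$ because $q_j$ minimizes $\hat C_j+R_j$. A neighbor can absorb a small change of either sign, so
\[
R_j(x)\le R_j(q_j)-p_j(x-q_j)+o(|x-q_j|).
\]
Thus $R_j'(q_j)=-p_j$. At any $x$ near $q_j$, the function $R_j$ has a subgradient $-r<0$, and the bid $xr^{-1/\beta}$ gives output $x$. A firm can also make its output arbitrarily small by bidding near zero, so no equilibrium violates the limit. The profit $R_j(0)-R_j(x)-C_j(x)$ is concave in $x$. It follows that $b$ is an equilibrium if and only if $p_j$ is a subgradient of firm $j$'s cost at $q_j$, for every $j$.

This condition forces $q$ to be the cost minimizer. It also determines $p$, since a limited firm has its neighbor's price. Without a limit, the profile's own pair satisfies the condition. With a limit, the minimizer has $q_i=k$, and $q_j\ge q_j^*>0$ for $j\ne i$ by Lemma~\ref{lem:tree}(b). Put $p_j=C_j'(q_j)$ for $j\ne i$, and $p_i=p_l$ for a neighbor $l$. Given $y\in K$, move slightly from $q$ towards $y$ and let $l$ absorb the change in the output of $i$. Optimality of $q$ gives $p\cdot(y-q)\ge0$, so the pair is competitive. Finally, $p_i\ge C_l'(q_l^*)=C_i'(q_i^*)>C_i'(k)$, so $p_i$ is a subgradient of the limited cost at $k$.
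\end{proof}

\section{The Least Subsidy}

\subsection{Radial Networks}

Our main result says that no message space improves on $\mathcal M_\beta$, for any firm at any admissible profile.

\begin{theorem}\label{thm:main}
Let the network be radial and satisfy Assumption~\ref{as:two}, and let $\mathcal Q_\beta\subseteq\mathcal D\subseteq\mathcal C_\beta$.
\begin{enumerate}
\item[(a)] Let a mechanism be efficient, voluntary and withholding-proof. In every equilibrium at an admissible profile with competitive pair $(q,p)$, it pays every firm $i$ at least $T_i(q,p)$.
\item[(b)] The mechanism $\mathcal M_\beta$ has these three properties and pays exactly $T_i(q,p)$. A firm that unilaterally sets a limit $k\in(0,q_i^*)$ loses at least the increase in social cost that it causes.
\end{enumerate}
\end{theorem}

We use two lemmas, both valid on any network. The first is Maskin's observation \cite{Mas} for quasi-linear payoffs.

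\begin{lemma}\label{lem:maskin}
Consider an equilibrium with dispatch $q$ at a finite-valued profile $C$. Suppose that, for every $j$, the function $\tilde C_j-C_j$ is finite at $q_j$ and attains its minimum there. Then the same messages form an equilibrium at $\tilde C$.
\end{lemma}

\begin{proof}
Passing from $C_j$ to $\tilde C_j$ lowers the payoff of each deviation of firm $j$ by at least as much as it lowers the equilibrium payoff.
\end{proof}

\begin{lemma}\label{lem:step}
Let a mechanism be efficient and withholding-proof up to $g$. Fix a firm $i$ and $s>0$ such that $C$ and $C^{[s]}$ are admissible. Let $\pi_i,t_i$ be the profit and payment of $i$ in any equilibrium at $C$, and let $\tilde\pi_i,\tilde t_i$ be those in any equilibrium at $C^{[s]}$. Then
\begin{equation}\label{eq:step}
\pi_i\ge\tilde\pi_i+s\,x(s)-g .
\end{equation}
If $g=0$ and the mechanism is voluntary, then also $t_i\ge\tilde t_i\ge s\,x(s)$.
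\end{lemma}

\begin{proof}
Put $k=x(s)$, so that $0<k\le x(0)$. If $k=x(0)$, the rivals would have the same efficient dispatch at both profiles. A neighbor's marginal cost would then equal both $C_i'(k)$ and $C_i'(k)+s$. So $k<x(0)$.

Let firm $i$ have cost $C_i$ and set the limit $k$. Its limited cost minus its cost in $C^{[s]}$ equals $-sx$ for $x\in[0,k]$ and $+\infty$ beyond. This difference is smallest at $k$. By Lemma~\ref{lem:maskin}, the given equilibrium at $C^{[s]}$ is also an equilibrium after the limit is set. In it firm $i$ earns $\tilde t_i-C_i(k)=\tilde\pi_i+sk$, and \eqref{eq:step} follows from Definition~\ref{def:props}.

For $g=0$, \eqref{eq:step} reads $t_i-\tilde t_i\ge C_i(x(0))-C_i(k)\ge0$. If $\tilde\pi_i\ge0$, then $\tilde t_i\ge sk$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take an equilibrium at $C$ with payments $t$, and let $\hat C$ be the steepest profile of $(q,p)$. By \eqref{eq:steep} and Lemma~\ref{lem:maskin}, the same messages form an equilibrium at $\hat C$.

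Fix $i$, and let $x(s)$ and $\bar s$ refer to the profiles $\hat C^{[s]}$. Their costs lie in $\mathcal Q_\beta$. For $s<\bar s$ firm $i$ is active, and each rival $j$ produces at least $q_j>0$ by Lemma~\ref{lem:tree}(b). So these profiles are admissible. Let $s_r=r\bar s/N$. Choose an equilibrium at $\hat C^{[s_r]}$ for each $r=1,\dots,N-1$, and apply \eqref{eq:step} to consecutive profiles. The profit at the last one is nonnegative, so
\[
t_i-\hat C_i(q_i)\ \ge\ \sum_{r=1}^{N-1}\frac{\bar s}{N}\,x(s_r).
\]
As $N\to\infty$, the right side tends to $w_i(\hat C)$ by \eqref{eq:vickrey}. Hence $t_i\ge w_i(\hat C)+\hat C_i(q_i)=T_i(q,p)$.

(b) Proposition~\ref{prop:eq} gives efficiency and the payments. Fix an admissible $C$ and a firm $i$. For $j\ne i$ put
\[
M_j(y):=C_j(q_j)+\int_{q_j}^{y}p_j(x/q_j)^\beta\,\mathrm dx ,
\]
so that $M_j\ge C_j$ by \eqref{eq:steep}. For a family $F=(F_j)_{j\ne i}$ of functions, write
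\[
m(F):=\min_{y\in K,\ y_i=0}\ \sum_{j\ne i}F_j(y_j).
\]
By \eqref{eq:T}, the equilibrium profit is
\begin{equation}\label{eq:profit}
\pi_i=m(M)-\sum_{j\in\mathcal N}C_j(q_j).
\end{equation}
This is at least $w_i(C)\ge0$, so the mechanism is voluntary.

Now let $i$ set a limit $k\in(0,q_i)$. Let $(\tilde q,\tilde p)$ be the new equilibrium pair, and define $\tilde M_j$ from it in the same way. The new profit is $m(\tilde M)-\sum_jC_j(\tilde q_j)$. Comparing with \eqref{eq:profit}, it remains to prove that $m(\tilde M)\le m(M)$.

Let $H_j$ equal $C_j$ on $[0,\tilde q_j]$ and $\tilde M_j$ on $[\tilde q_j,\infty)$. It is continuously differentiable and strictly convex. Lemma~\ref{lem:tree}(b) gives $\tilde q_j\ge q_j$, so \eqref{eq:elastic} gives $\tilde p_j/\tilde q_j^{\,\beta}\le p_j/q_j^\beta$. Thus $H_j'\le M_j'$ beyond $\tilde q_j$. Since $H_j=C_j\le M_j$ up to $\tilde q_j$, we have $H_j\le M_j$ everywhere, and $m(H)\le m(M)$.

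The functions $H_j$ and $C_j$ have the same derivative at $\tilde q_j$. Hence $\tilde q$ minimizes $\sum_{j\ne i}H_j$ over the dispatches with $y_i=k$. By Lemma~\ref{lem:tree}(b), the minimizer $y$ that defines $m(H)$ has $y_j\ge\tilde q_j$ for all $j\ne i$. There $H_j(y_j)=\tilde M_j(y_j)$. Therefore $m(\tilde M)\le m(H)\le m(M)$.
\end{proof}

Part (a) also holds, with expected payments, if Definition~\ref{def:props} is applied to mixed equilibria of randomized mechanisms. An efficient equilibrium has a deterministic dispatch, which is all that Lemma~\ref{lem:maskin} needs.

\subsection{Can the Market Be Self-Sufficient?}

By \eqref{eq:positive}, every firm in Theorem~\ref{thm:main} must receive a strictly positive subsidy. No firm is left that could be taxed to pay for the others. At a single bus the amount is explicit.

\begin{corollary}\label{cor:bus}
Consider a single bus and an admissible profile with price $p$ and shares $\sigma_i=q_i^*/d$.
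\begin{enumerate}
\item[(a)] The least payment to firm $i$ over efficient, voluntary and withholding-proof mechanisms is
\[
T_i=\frac{pd}{1+\beta}\Big[(1-\sigma_i)^{-\beta}-(1-\sigma_i)\Big].
\]
The total subsidy is at least $\frac\beta2\,pd\sum_i\sigma_i^2$.
\item[(b)] For quadratic costs, the least subsidy of firm $i$ is
\begin{equation}\label{eq:V}
V_i:=\frac{pd\,\sigma_i^2}{2(1-\sigma_i)}=\frac{(q_i^*)^2}{2B_{-i}},\qquad B_{-i}:=\frac{d-q_i^*}{p}.
\end{equation}
This is the equilibrium value of \eqref{eq:LWY} with $\phi=0$.
\item[(c)] If the bound on elasticity is dropped and $\mathcal D$ contains $\mathcal Q_\beta$ for all positive integers $\beta$, then no mechanism is efficient, voluntary and withholding-proof.
\end{enumerate}
\end{corollary}

\begin{proof}
In the steepest profile, the rivals of $i$ have joint marginal cost $p\,(y/(d-q_i^*))^\beta$ at joint output $y$. Integrating from $d-q_i^*$ to $d$ gives $T_i$. The bound in (a) follows from $(1-\sigma)^{-\beta}\ge1+\beta\sigma+\beta(\beta+1)\sigma^2/2$. Part (b) is the case $\beta=1$. For (c), fix one equilibrium at an admissible quadratic profile, apply (a) to the class $\mathcal Q_1\cup\mathcal Q_\beta$, and let $\beta\to\infty$.
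\end{proof}

So the subsidy, as a fraction of market revenue, is at least $\beta/2$ times the Herfindahl index.

\subsection{Networks with Cycles}

Loop flows can make firms complements, which is a known source of market power \cite{CHH}. Here they allow a firm to withhold until a bus that could replace it is almost idle. An equilibrium at that point reveals little about the cost of expanding that bus, so it must pay the firm a great deal. The same amount must then be paid when the firm does not withhold.

\begin{theorem}\label{thm:loop}
Let the network contain a cycle, with arbitrary positive susceptances, and let $\beta>0$. There are line limits, loads and a placement of six firms satisfying Assumption~\ref{as:two}, a firm $i$, and a constant $c>0$ with the following property. For every small $\eta>0$ there is an admissible profile with costs in $\mathcal Q_\beta$ such that
\begin{enumerate}
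\item[(a)] its nodal prices do not depend on $\eta$, and $T_i(q,p)\le1/c$;
\item[(b)] every efficient, voluntary and withholding-proof mechanism pays firm $i$ at least $c\,\eta^{-\beta}$ in every equilibrium at this profile.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The network.} Let buses $1,2,3$ be consecutive on a cycle. Put two firms at each of them and a load of $2$ at bus $2$. Write $Q_v$ for the total output at bus $v$.

Fix the angle of bus $2$ at zero, and let $Z$ be the inverse of the reduced Laplacian. It is symmetric. Its first column is the vector of angles caused by a unit injection at bus $1$. That vector takes values in $[0,Z_{11}]$ and is harmonic away from buses $1$ and $2$. It is positive at bus $3$, because a path joins $1$ to $3$ without visiting $2$. It is below $Z_{11}$ at bus $3$, because bus $3$ is adjacent to bus $2$. The same argument applies to an injection at bus $3$, so $0<Z_{13}<\min\{Z_{11},Z_{33}\}$.

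The flows on lines $(1,2)$ and $(3,2)$ are positive multiples of $Z_{11}Q_1+Z_{13}Q_3$ and $Z_{13}Q_1+Z_{33}Q_3$. Set their limits to their values at $Q_1=Q_3=1$, and leave all other lines unlimited. Put $\rho=Z_{11}/Z_{13}-1>0$ and $\alpha=1-Z_{13}/Z_{33}\in(0,1)$. A dispatch $q\ge0$ is then feasible exactly when
\[
Q_1+Q_2+Q_3=2,\qquad Q_2\ge\rho\,(Q_1-1),\qquad Q_2\ge\alpha\,(1-Q_1).
\]
For nodal prices $P$ we have $P\cdot Q=2P_3+(P_2-P_3)Q_2+(P_1-P_3)Q_1$. Hence positive outputs and prices with $P_2>P_3$ form a competitive pair in each of the following cases, where $h>0$:
\begin{align}
Q&=\big(1+h,\ \rho h,\ 1-(1+\rho)h\big), & P_1&=P_3-\rho\,(P_2-P_3); \label{eq:R}\\
Q&=\big(1-h,\ \alpha h,\ 1+(1-\alpha)h\big), & P_1&=P_3+\alpha\,(P_2-P_3). \label{eq:L}
\end{align}

\emph{The profile.} Fix $\delta>0$ with $2^\beta\delta<1/(2\rho)$. Give the two firms at bus $2$ identical costs, and likewise at bus $3$, with joint marginal costs
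\begin{equation}\label{eq:mc}
P_2=1+\frac1{2\rho}+\delta Q_2^\beta,\qquad P_3=1+\delta Q_3^\beta .
\end{equation}
Then $0<P_2-P_3<1/\rho$ at all feasible outputs. Take \eqref{eq:R} with $h=1/(2+2\rho)$, so that $Q_3=1/2$. Call the resulting prices $P^{(0)}$. They are positive. Let $i$ be a firm at bus $1$, and give its neighbor the marginal cost $(x/\eta^2)^\beta$. The neighbor then supplies $\eta^2P_1^{1/\beta}$ at price $P_1$. Give firm $i$ the marginal cost $(x/b)^\beta$, with $b$ chosen so that bus $1$ supplies $1+h$ at price $P_1^{(0)}$.

For small $\eta$ this is an admissible profile $C$ with prices $P^{(0)}$. Bus $2$ can serve the whole load alone, and its outputs and price do not depend on $\eta$. Using that dispatch in \eqref{eq:T} bounds $T_i$ independently of $\eta$. This proves (a).

\emph{First limit.} Take \eqref{eq:L} with $h=\eta$ and prices $P^{(1)}$ determined by \eqref{eq:mc}. These prices are at least $1$ and are bounded as $\eta\to0$. Let the neighbor supply at price $P_1^{(1)}$, and let $k_1=1-O(\eta)$ be the remaining output at bus $1$. Since $Q_3$ has increased,
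\[
P_1^{(1)}>P_3^{(1)}>P_3^{(0)}>P_1^{(0)}>C_i'(k_1).
\]
So this is the competitive pair of the admissible profile $C^{[s]}$ with $s=P_1^{(1)}-C_i'(k_1)>0$. Fix an equilibrium at $C^{[s]}$, and let $t^{(1)}$ be its payment to $i$. By Lemma~\ref{lem:step}, every equilibrium at $C$ pays $i$ at least $t^{(1)}$.

\emph{Second limit.} Let $\hat C$ be the steepest profile of the pair just constructed. By \eqref{eq:steep} and Lemma~\ref{lem:maskin}, the fixed equilibrium is also an equilibrium at $\hat C$. Take \eqref{eq:L} with $h=1/2$ and the marginal costs of $\hat C$ at buses $2$ and $3$. The prices satisfy
\[
P_2^{(2)}=P_2^{(1)}(2\eta)^{-\beta},\qquad P_3^{(2)}\le(3/2)^\beta P_3^{(1)} .
\]
For small $\eta$ we thus have $P_2^{(2)}>P_3^{(2)}$, and $P_1^{(2)}$ has exact order $\eta^{-\beta}$. The neighbor's cost is the same in $\hat C$ as in $C$, so it supplies $O(\eta)$ at this price. The remaining output $k_2$ at bus $1$ lies in $[1/4,1/2]$. We obtain the competitive pair of the admissible profile $\hat C^{[s']}$, where
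\[
s'=P_1^{(2)}-\hat C_i'(k_2)\ \ge\ P_1^{(2)}-P_1^{(1)} .
\]
Lemma~\ref{lem:step} gives $t^{(1)}\ge s'k_2$, which is at least a constant times $\eta^{-\beta}$. This proves (b).
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:loop} together show that \eqref{eq:T} is the least payment for all line limits, loads and placements satisfying Assumption~\ref{as:two} if and only if the network is radial.

\section{Approximation and Enforcement}

\subsection{Approximate Efficiency and Weaker Deterrence}\label{sec:approx}

Definition~\ref{def:props} asks for exact efficiency and compares every pair of equilibria. We now allow an efficiency loss, and ask only that withholding should not raise a firm's \emph{best} equilibrium profit by much. The Vickrey profit at the true costs is still approximately a lower bound. Here it matters that mechanisms are deterministic and equilibria are pure.

\begin{theorem}\label{thm:approx}
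On any network satisfying Assumption~\ref{as:two}, fix an admissible profile $C$, a firm $i$, and $\varepsilon,g\ge0$. Let $U(s)$ be the supremum of the equilibrium profits of $i$ at $C^{[s]}$. Suppose that at each $C^{[s]}$ with $0\le s<\bar s$:
\begin{enumerate}
\item an equilibrium exists, and $U(s)\ge0$;
\item every equilibrium dispatch lies in $K$ and has social cost at most $W(s)+\varepsilon$;
\item after firm $i$ sets any limit $k\ge0$, no equilibrium gives it more than $U(s)+g$.
\end{enumerate}
Then
\[
U(0)\ \ge\ w_i(C)-2\sqrt{\bar s\,q_i^*\,(\varepsilon+g)} .
\]
\end{theorem}

\begin{proof}
Let $h=\bar s/N$ and $s_r=rh$. For $1\le r\le N-1$, take an equilibrium at $C^{[s_r]}$ in which firm $i$ has output $k$ and profit $\pi$. Evaluating its dispatch at $C^{[s_{r+1}]}$ gives
\[
W(s_{r+1})\le W(s_r)+\varepsilon+hk .
\]
By Lemma~\ref{lem:maskin}, the same messages form an equilibrium at $C^{[s_{r-1}]}$ with the limit $k$, where $i$ earns $\pi+hk$. Taking the supremum over equilibria,
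\[
U(s_{r-1})\ge U(s_r)+W(s_{r+1})-W(s_r)-(\varepsilon+g).
\]
Chain these inequalities, and use $U(s_{N-1})\ge0$ and $W(h)\le W(0)+hq_i^*$. With \eqref{eq:vickrey} this gives
\[
U(0)\ge w_i(C)-\frac{\bar s\,q_i^*}{N}-(N-1)(\varepsilon+g).
\]
Choose $N=\big\lceil\sqrt{\bar s\,q_i^*/(\varepsilon+g)}\,\big\rceil$, or let $N\to\infty$ if $\varepsilon+g=0$.
\end{proof}

\subsection{Subsidy or Fine?}

Suppose an outside audit imposes an expected fine $g>0$ on any firm that withholds. The mechanism then needs to be withholding-proof only up to $g$. Define
\[
\Psi(V):=\max_{N=1,2,\dots}\ (N-1)\Big(\frac VN-g\Big).
\]
This function is nonnegative and nondecreasing. It vanishes exactly when $V\le2g$, and it equals $(\sqrt V-\sqrt g)^2$ when $\sqrt{V/g}$ is a positive integer.

\begin{theorem}\label{thm:fine}
Consider a single bus with $\mathcal D=\mathcal Q_1$, and let $V_i$ be as in \eqref{eq:V}.
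\begin{enumerate}
\item[(a)] Let a mechanism be efficient, voluntary and withholding-proof up to $g$. For every admissible profile and every $\delta>0$, some equilibrium gives every firm $i$ a subsidy of at least $\Psi(V_i)-\delta$.
\item[(b)] Some mechanism with these properties uses two numbers per firm and has, at every admissible profile, a unique equilibrium with subsidies $\Psi(V_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let the profile $C$ have dispatch $q$ and price $p$. As in \cite{Hur2}, we compare it with an almost linear profile. Let $F_j$ have marginal cost $p+\gamma(x-q_j)$. For small $\gamma>0$ the profile $F$ is admissible, and $C_j-F_j$ is smallest at $q_j$. Fix an equilibrium at $F$. By Lemma~\ref{lem:maskin} it is an equilibrium at $C$. For each $i$, it is also an equilibrium at the profile where $i$ has cost $F_i$ and its rivals have their steepest costs.

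Starting from that last profile, $x(s)=q_i-s/\kappa$ with $\kappa=\gamma+1/B_{-i}$, and the shifted profiles are admissible for $s<\kappa q_i$. Applying \eqref{eq:step} in steps of size $\kappa q_i/N$ gives
\[
t_i-F_i(q_i)\ \ge\ \sum_{r=1}^{N-1}\Big[\frac{\kappa q_i^2}{N}\Big(1-\frac rN\Big)-g\Big]\ \ge\ (N-1)\Big(\frac{V_i}N-g\Big).
\]
This holds for every $i$ and $N$. Since $F_i(q_i)=pq_i-\gamma q_i^2/2$, a small $\gamma$ proves (a).

(b) Arrange the firms in a circle. Each submits its bid in $\mathcal M_1$ and a positive guess of its predecessor's bid, and pays the squared error of its guess. Such cross-reports are a standard device; see \cite{RR,HM}. Firm $i$ also pays the tax $\bar V_i-\Psi(\bar V_i)$. Here $\bar V_i$ is the subsidy that $\mathcal M_1$ would give it if its bid were replaced by its successor's guess.

The tax does not depend on the firm's own message. Thus the equilibria consist of the equilibrium bids of $\mathcal M_1$ and correct guesses, with or without a limit. The equilibrium subsidy is $\Psi(V_i)\ge0$, so the mechanism is efficient and voluntary.

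Let firm $i$ set the limit $k=\lambda q_i$, with $0<\lambda<1$, and mark the new equilibrium by tildes. Its rivals produce more, so by \eqref{eq:elastic} the sum $\tilde B_{-i}$ of their bids is at least $B_{-i}$. Hence
\[
\tilde p=\frac{d-k}{\tilde B_{-i}}\le p+\frac{q_i-k}{B_{-i}},\qquad \tilde V_i=\frac{k^2}{2\tilde B_{-i}}\le\lambda^2V_i .
\]
Since $q_i$ maximizes $px-C_i(x)$, the gain from the limit is at most
\[
2\lambda(1-\lambda)V_i+\Psi(\lambda^2V_i)-\Psi(V_i).
\]
Let $N$ attain the maximum in $\Psi(\lambda^2V_i)$. The first two terms then sum to
\[
\Big(2\lambda-\frac{N+1}{N}\lambda^2\Big)V_i-(N-1)g\ \le\ \frac{N}{N+1}V_i-Ng+g\ \le\ \Psi(V_i)+g .
\]
So the gain is at most $g$.
\end{proof}

A fine can therefore replace the subsidy of \cite{LWY} entirely if and only if it is at least half as large as that subsidy.

\section{Case Study}

We use the three-firm example of \cite{LWY}. Demand is $10{,}000$ MW. The marginal costs that reproduce the competitive equilibrium reported there are $10+0.001x$ for firm 1 and $10+0.005x$ for firms 2 and 3. The price is $120/7$ \$/MW, and the shares are $5/7$, $1/7$ and $1/7$. Market revenue is \$171,429 and the social cost is \$135,714. All figures are rounded evaluations of closed formulas.

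\begin{table}[ht]
\centering
\caption{Profit of firm 1 (\$)}\label{tab:case}
\begin{tabular}{lcc}
\toprule
Payment rule & No limit & Limit of $4{,}167$ MW\\
\midrule
Competitive revenue & 25,510 & 52,083\\
$\mathcal M_1$ & 178,571 & 88,666\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:case} shows that a mechanism which always implements the competitive outcome lets firm 1 double its profit by withholding. The mechanism $\mathcal M_1$ removes this incentive. Its subsidies are \$153,061 for firm 1 and \$2,041 for each other firm, together $11/12$ of market revenue. By Corollary~\ref{cor:bus}, no efficient, voluntary and withholding-proof mechanism for quadratic costs pays less.

By Theorem~\ref{thm:fine}, an expected fine of \$10,000 lowers the total subsidy to \$84,796. A fine of \$76,531 removes it at this profile.

For Theorem~\ref{thm:approx}, firm 1 has $\bar s=25$ and a Vickrey profit of \$89,286. If total payments do not exceed the competitive revenue and no firm makes a loss, firm 1 earns at most \$35,714. A deterministic mechanism that meets these two conditions in every equilibrium, and satisfies the hypotheses of that theorem, must therefore have $\varepsilon+g>\$4{,}000$.

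\section{Conclusion}

A firm that can limit its capacity can imitate a firm with higher costs, even when its rivals know the truth. On radial networks, under the assumptions of Section~2, this determines the least payment compatible with efficient Nash equilibria, voluntary participation and no gain from unilateral withholding. Scalar supply function bids attain that payment. In this setting the conflict between self-sufficiency and profitability observed in \cite{LWY} holds for every efficient, withholding-proof mechanism.

Several questions remain. On networks with cycles we have shown that the radial formula fails by an unbounded factor, but we have not determined the least payment. We have not treated elastic demand, inactive firms, joint withholding or investment in new capacity. Finally, the lower bounds do not cover subgame perfect implementation \cite{MR}, or mechanisms that dispatch inefficiently with a small probability \cite{AS}. Both can escape Maskin's condition, so they are the natural places to look for a cheaper design.

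\end{document}
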